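# Nonstationary Gauss-Markov Processes: Maximum Likelihood Loses a Factor of $n$ in Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest mean squared error with which the parameter $a>1$ of the Gauss-Markov process $U_i=aU_{i-1}+Z_i$ can be estimated from $n$ samples. The maximum likelihood (ML) estimator is efficient in the classical sense, yet it misses this optimum by a factor of order $n$: its mean squared error is of order $n^{1/2}a^{-n}$, and the optimum is of order $n^{-1/2}a^{-n}$. We find the exact constants for a general class of losses, give closed-form estimators that attain the optimum, and prove a converse for arbitrary estimators. Knowledge of the noise variance, which the ML estimator does not use, lowers the optimal mean squared error by the factor $\sqrt{2a^2-1}$. For vector systems with all eigenvalues outside the unit circle and unknown noise covariance, we show that least squares in reversed time is asymptotically minimax, constant included. Generically, ML loses a factor of order $n$ if the slowest mode is real, and at most a constant factor if it is oscillatory.

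**Index Terms:** Parameter estimation, maximum likelihood estimator, unstable processes, minimax risk, system identification, time reversal.

## I. Introduction

### A. Overview

Let $U_0=0$ and

$$U_i=aU_{i-1}+Z_i,\qquad i\ge1, \tag{1}$$

where $a>1$ and the $Z_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. In terms of

$$S_0=\sum_{i=1}^nU_{i-1}^2,\qquad S_1=\sum_{i=1}^nU_iU_{i-1},\qquad S_2=\sum_{i=1}^nU_i^2,$$

the ML estimator of $a$ is $\hat a_{\rm ML}=S_1/S_0$. Tian and Kostina [1, Th. 2] proved that

$$\liminf_{n\to\infty}-\frac1n\log\mathbb P\big[|\hat a_{\rm ML}-a|>\eta\big]\ge\log a,\qquad 0<\eta\le\eta_1\triangleq a-\frac1a. \tag{2}$$

The right side does not grow with $\eta$. If (2) is tight, an error of almost $\eta_1$ is, on the exponential scale, as likely as an arbitrarily small fixed error. Such rare large errors would dominate the mean squared error (MSE), since the typical error is only of order $a^{-n}$.

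We ask whether these errors are forced by the process or caused by the estimator, and how small the MSE can be made. They are caused by the estimator. Put

$$C_{\rm ML}(a)=\sqrt{\frac\pi8}\,\frac{(a^2-1)^{5/2}}{a^2},\qquad C_{\rm R}(a)=\sqrt{\frac\pi2}\;a\,(a^2-1)^{3/2}.$$

Theorems 2–4 give the following asymptotic equivalents.

| Estimator | MSE |
|---|---|
| Maximum likelihood | $C_{\rm ML}(a)\,n^{1/2}a^{-n}$ |
| Optimal, $\sigma$ unknown | $C_{\rm R}(a)\,n^{-1/2}a^{-n}$ |
| Optimal, $\sigma$ known | $(2a^2-1)^{-1/2}\,C_{\rm R}(a)\,n^{-1/2}a^{-n}$ |

The optimal values are attained at every $a$, and no sequence of estimators improves on them on a set of positive measure. Theorem 1 gives nonasymptotic tail bounds for the optimal estimators. Theorems 5 and 6 treat vector systems.

### B. Motivations

Estimators of autoregressive coefficients are routinely compared by their MSE, and an expected quadratic cost in prediction or control is sensitive to rare identification failures. For unstable systems, the usual efficiency theory does not settle such comparisons. The Fisher information is $\Theta(a^{2n})$, so the Cramér-Rao bound is of order $a^{-2n}$. The limit law of the error on the scale $a^{-n}$ is Cauchy, so it has no second moment. The MSE is decided on an event of exponentially small probability, and optimality has to be established on that event.

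### C. Notations

We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if the ratio stays between two positive constants. For a matrix $X$, the symbols $X'$, $X^*$, $\|X\|$ and $\|X\|_F$ denote the transpose, conjugate transpose, operator norm and Frobenius norm. The Euclidean norm is $|\cdot|$. The variable $\xi$ is standard normal. Positive constants $C,c$ may change from line to line. Logarithms are natural.

## II. Previous Works

### A. The Maximum Likelihood Estimator

The Cauchy limit law is due to White [2] and Anderson [3]; Blumensaat [4] recently extended it to dependent noise. On the scale $a^{-n}$, the ML estimator is efficient for bounded losses [5]. Le Breton and Pham [6] computed its bias, which is of order $\sqrt n\,a^{-n}$. Theirs is the closest earlier result to our Theorem 2.

Tail bounds were obtained by Worms [7] and Rantzer [8], and sharpened in [1]. Bercu, Coutin and Savy [9] found sharp large deviations in continuous time, where the rate function also has a flat part. The system identification literature [10]–[12] gives high-probability bounds. In particular, Sarkar and Rakhlin [12] show that the least squares error at confidence $1-\delta$ is of order $a^{-n}/\delta$, up to logarithms, when $\delta$ is not too small. None of these works determines the order of the optimal MSE.

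### B. Other Estimators and Time Reversal

Our estimators are built from known ingredients. One is the reciprocal of the Yule-Walker statistic $S_1/S_2$. Bercu [13] proved a large deviation principle for that statistic, and the exponent in (4) below is his rate function. Its matrix version is an instrumental variable estimator of the kind that Phillips and Magdalinos [15] used to repair the inconsistency found by Nielsen [14]. The other estimator multiplies the likelihood by $a^n$. This is the exponential factor in the Jeffreys prior studied by Phillips [16], and penalizing by that prior is Firth's method of bias reduction [17].

Sahai and Mitter [18] used the stability of the time-reversed process in source coding. Our converses follow the classical route through a Bayes risk and a Gaussian approximation of the posterior [19], but apply it conditionally on a rare event. To our knowledge, the suboptimality of ML by a factor of order $n$, the optimal risks and the converses are new.

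## III. Optimal Estimation of the Scalar Parameter

### A. Two Estimators and Nonasymptotic Bounds

Regressing $U_{i-1}$ on $U_i$ gives the estimate $S_1/S_2$ of $1/a$. The *reversed estimator* is

$$\hat a_{\rm R}\triangleq\begin{cases}S_2/S_1,&\text{if }S_2\le n|S_1|,\\ n,&\text{otherwise.}\end{cases}$$

When $\sigma$ is known, let $p_b$ be the density of the sample under parameter $b$. The *penalized estimator* maximizes $b^np_b$ over $b>0$:

$$\hat a_{\rm P}\triangleq\frac{S_1+\sqrt{S_1^2+4n\sigma^2S_0}}{2S_0}.$$

**Theorem 1.** *For all $n\ge2$ and $\eta>0$,*

$$\mathbb P\big[|\hat a_{\rm P}-a|\ge\eta\big]\le\frac{a^{-n}}\eta\sum_{b=a\pm\eta,\ b>0}b^2\exp\Big(-n\Big(\frac ab-1-\log\frac ab\Big)\Big). \tag{3}$$

*If also $n\ge a+\eta$, then*

$$\mathbb P\big[|\hat a_{\rm R}-a|\ge\eta\big]\le\frac1\eta\sum_{b=a\pm\eta,\ b>1}\sqrt{b^2-1}\,\Big(a^2+\frac{\eta^2}{b^2-1}\Big)^{-(n-1)/2}. \tag{4}$$

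The proof is in Appendix A. Both error exponents are strictly larger than $\log a$ for every $\eta>0$.

*Remark 1.* We have $\hat a_{\rm P}-\hat a_{\rm ML}=n\sigma^2/(\hat a_{\rm P}S_0)$ and $S_2/S_1-\hat a_{\rm ML}=(S_2-S_1^2/S_0)/S_1$. Both differences are of order $na^{-2n}$ in probability. The three estimators therefore have the same Cauchy limit law.

### B. The Risk of the ML Estimator

**Definition 1.** A *loss* is an even function $L:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$ and satisfies $L(t)\le C|t|^p$ for some $p>1$.

Examples are $|t|^p$ with $p>1$ and $\mathbb 1\{|t|>\eta\}$ with $\eta>0$. Let $c_a\triangleq\sqrt{(a^2-1)/(2\pi)}$.

**Theorem 2.** *For every loss $L$,*

$$\lim_{n\to\infty}\frac{a^n}{\sqrt n}\,\mathbb E\,L(\hat a_{\rm ML}-a)=c_a\int_{\mathbb R}L\Big(\frac{\eta_1}{1+x^2}\Big)dx.$$

The choice $L(t)=t^2$ gives the first row of the table. The indicator loss gives

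$$\mathbb P\big[|\hat a_{\rm ML}-a|>\eta\big]\sim2c_a\sqrt{\eta_1/\eta-1}\;\sqrt n\,a^{-n},\qquad0<\eta<\eta_1.$$

Thus (2) is tight in this range, and the estimators of Theorem 1 have exponentially smaller tails there.

### C. The Optimal Risk

Define

$$\mathcal R_L(a,\kappa)\triangleq c_a\int_{\mathbb R}\mathbb E\,L\Big(\xi\sqrt{\frac{a^2-1}{\kappa^2+x^2}}\Big)dx,\qquad \kappa_{\rm R}\triangleq\frac1a,\qquad\kappa_{\rm P}\triangleq\frac{\sqrt{2a^2-1}}a.$$

For an estimator $T_n$, define the normalized risk

$$\mathsf r_n(T_n;a,\sigma)\triangleq\frac{a^n}{\sqrt n}\,\mathbb E_{a,\sigma}\,L\big(\sqrt n\,(T_n-a)\big).$$

In contrast with Theorem 2, the error is now magnified by $\sqrt n$.

**Theorem 3 (Achievability).** *For every loss $L$, every $a>1$ and every $\sigma>0$,*

$$\mathsf r_n(\hat a_{\rm R};a,\sigma)\to\mathcal R_L(a,\kappa_{\rm R}),\qquad \mathsf r_n(\hat a_{\rm P};a,\sigma)\to\mathcal R_L(a,\kappa_{\rm P}).$$

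**Theorem 4 (Converse).** *Let $L$ be a loss, $T_n$ any sequence of estimators, and $\mathcal E$ a Borel subset of a compact interval in $(1,\infty)$. For all $\sigma,\omega>0$,*

$$\liminf_{n\to\infty}\int_{\mathcal E}\mathsf r_n(T_n;a,\sigma)\,da\ge\int_{\mathcal E}\mathcal R_L(a,\kappa_{\rm P})\,da, \tag{5}$$

$$\liminf_{n\to\infty}\int_{\mathcal E}\mathsf r_n(T_n;a,\omega a)\,da\ge\int_{\mathcal E}\mathcal R_L(a,\kappa_{\rm R})\,da. \tag{6}$$

*Consequently:*

1. *For each $\sigma$, even if $T_n$ is designed for that $\sigma$, we have $\limsup_n\mathsf r_n(T_n;a,\sigma)\ge\mathcal R_L(a,\kappa_{\rm P})$ for almost every $a$.*
2. *If $T_n$ does not depend on $\sigma$, then $\limsup_n\mathsf r_n(T_n;a,\sigma)\ge\mathcal R_L(a,\kappa_{\rm R})$ for almost every $(a,\sigma)$.*

Theorems 2 and 3 are proved in Appendix C, and Theorem 4 in Appendix D. For $L(t)=t^2$ we have $\mathcal R_L(a,\kappa)=\sqrt{\pi/2}\,(a^2-1)^{3/2}/\kappa$, which completes the table.

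*Remark 2.* At $a=1.2$, the value used in the experiments of [1], the MSE of $\hat a_{\rm ML}$ is asymptotically about $0.127\,n$ times that of $\hat a_{\rm R}$ and $0.175\,n$ times that of $\hat a_{\rm P}$.

## IV. Generalization to Vector Systems

### A. The Minimax Risk

Let $U_0=0$ and $U_i=AU_{i-1}+Z_i$ in $\mathbb R^k$, with $Z_i$ i.i.d. $\mathcal N(0,Q)$. We assume throughout that $Q$ is positive definite and that every eigenvalue of $A$ has modulus greater than 1. Put

$$S_0=\sum_{i=1}^nU_{i-1}U_{i-1}',\qquad S_1=\sum_{i=1}^nU_iU_{i-1}',\qquad S_2=\sum_{i=1}^nU_iU_i'.$$

Then $\hat A_{\rm ML}=S_1S_0^{-1}$. Let $\hat A_{\rm R}=(S_1'S_2^{-1})^{-1}$ if this inverse exists and has norm at most $n$, and let $\hat A_{\rm R}=nI$ otherwise. Define

$$B=A^{-1},\qquad\Gamma=\sum_{j\ge1}B^jQB'^j,\qquad G(v)=n\Gamma+\sum_{j\ge0}B^jvv'B'^j,$$

$$R_n(A,Q)\triangleq\operatorname{tr}Q\cdot\mathbb E\operatorname{tr}\big(A'G(U_n)^{-1}A\big).$$

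The last quantity is a $k$-dimensional Gaussian integral. It plays the role that the expected inverse sample covariance plays in regression with an independent random design [20].

**Theorem 5.** *Uniformly on compact sets of pairs $(A,Q)$,*

$$\mathbb E\|\hat A_{\rm R}-A\|_F^2=\big(1+O(n^{-1/2})\big)R_n(A,Q). \tag{7}$$

*For every such compact set $\mathcal U$ with nonempty interior,*

$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{(A,Q)\in\mathcal U}\frac{\mathbb E\|T_n-A\|_F^2}{R_n(A,Q)}=1. \tag{8}$$

Jordan blocks and repeated eigenvalues are allowed.

### B. Real and Oscillatory Modes

For each eigenvalue $\lambda_j$ of $A$, put $\mu_j=|\lambda_j|$ if $\lambda_j$ is real and $\mu_j=|\lambda_j|^2$ otherwise. Call $A$ *generic* if its eigenvalues are simple and $\min_j\mu_j$ is attained only at one real eigenvalue, or only at one conjugate pair. That eigenvalue or pair is the *slowest mode*. Generic matrices form an open dense set.

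**Theorem 6.** *Let $A$ be generic.*

1. *Suppose the slowest mode is a real eigenvalue $\lambda=\lambda_1$. Let $\ell$ be a real vector with $\ell'A=\lambda\ell'$ and $\ell'Q\ell=1$, and let $\Pi=\prod_{j\ge2}|\lambda_j-\lambda|/|\lambda\lambda_j-1|$. Then*

$$R_n\sim\frac{|\ell|^2\operatorname{tr}Q}{\Pi}\,C_{\rm R}(|\lambda|)\,n^{-1/2}|\lambda|^{-n},$$

$$\mathbb E\|\hat A_{\rm ML}-A\|_F^2\sim\frac{|\ell|^2|Q\ell|^2}{\Pi}\,C_{\rm ML}(|\lambda|)\,n^{1/2}|\lambda|^{-n}.$$

2. *If the slowest mode is a nonreal pair $\lambda,\bar\lambda$, then $R_n\asymp n|\lambda|^{-2n}$ and $\mathbb E\|\hat A_{\rm ML}-A\|_F^2=O(R_n)$.*

Theorems 5 and 6 are proved in Appendix E.

## V. Discussion

### A. Trajectories That Fail to Explode

The event that $|U_n|$ is at most of order $\sqrt n$ has probability of order $\sqrt n\,a^{-n}$. On this event the path, read backward, resembles a stable process with coefficient $1/a$ and noise variance $\sigma^2/a^2$. Its spectral density is the function $\sigma^2/(1+a^2-2a\cos w)$ that appears in the dispersion formula of [1].

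A stationary scalar Gaussian process is reversible, so most of this path suggests the coefficient $1/a$ to a forward regression. Only the final rise to $U_n=\sigma\sqrt n\,x$ suggests $a$. The ML estimator averages the two values with weights $1$ and $x^2$, and so errs by $-\eta_1/(1+x^2)$. This explains the threshold $\eta_1=a-1/a$ and the tendency to underestimate noted in [1].

In the backward regression, both parts of the path suggest $1/a$, and the bias disappears. Moreover, the backward noise variance $\sigma^2/a^2$ depends on $a$. This is why knowing $\sigma$ helps.

### B. Expansions Given the Final State

The following lemma makes this description precise, uniformly in the final state. Let $\mathbb E_v$ denote expectation given $U_n=v$, and put

$$w=B^nv,\qquad G=G(v),\qquad G_+=G+nQ,\qquad g=\|G^{-1/2}\|\le Cn^{-1/2}.$$

We write $X=\mathcal O(\varepsilon)$ if for each $q\ge1$ there are $C,m,n_0$, uniform on compact sets of $(A,Q)$, such that

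$$(\mathbb E_v\|X\|^q)^{1/q}\le C(1+|w|)^m\varepsilon\qquad\text{for all }v\text{ and all }n\ge n_0.$$

By Hölder's inequality, such bounds can be multiplied. Let

$$M=\sum_{i=1}^nZ_iU_i',\qquad K=\sum_{i=1}^n(Z_iZ_i'-Q),\qquad S_+=AS_0A'.$$

**Lemma 1.** *We have*

$$\hat A_{\rm ML}-A=-nQG_+^{-1}A+\mathcal O(g), \tag{9}$$

$$\hat A_{\rm R}-A=MG^{-1}A+\mathcal O(gn^{-1/2})=\mathcal O(g). \tag{10}$$

*In the scalar case with $\sigma=1$,*

$$\hat a_{\rm P}-a=\frac{a(M-K)}{S_++na/\hat a_{\rm P}}=\mathcal O(g). \tag{11}$$

The proof is in Appendix B.

## VI. Conclusion

The MSE of estimating an unstable Gauss-Markov parameter is set by the exponentially rare trajectories that fail to explode. On them, ML is biased toward $1/a$, at the cost of a factor of order $n$. The reversed and penalized estimators remove this loss and attain the optimal constants. We have not treated non-Gaussian noise, systems with both stable and unstable modes, or vector systems with known noise covariance.

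## Appendix A: Proof of Theorem 1

We use the Chernoff bound, as in [1], [8]. By scaling, take $\sigma=1$.

*Proof of (3).* Let $b=a\pm\eta>0$ and $s=b-a$. The function $t\mapsto n/t+S_1-tS_0$ decreases on $(0,\infty)$ and vanishes at $\hat a_{\rm P}$. Hence $s(\hat a_{\rm P}-b)\ge0$ implies $s(n/b+S_1-bS_0)\ge0$. Also,

$$\log(p_b/p_a)=s(S_1-bS_0)+s^2S_0/2.$$

Writing $\mathbb E^{(b)}$ for expectation under parameter $b$, we get

$$\mathbb P[s(\hat a_{\rm P}-b)\ge0]\le e^{ns/b}\,\mathbb E^{(b)}e^{-s^2S_0/2}\le e^{ns/b}\,\mathbb E^{(b)}e^{-s^2U_{n-1}^2/2}\le\frac{e^{ns/b}}{\eta\,b^{n-2}}.$$

The last step holds because $U_{n-1}$ has variance at least $b^{2(n-2)}$. Summing over $b$ gives (3).

*Proof of (4).* Almost surely $S_1/S_2<1$. So $|\hat a_{\rm R}-a|\ge\eta$ implies that either $S_1/S_2\le1/(a+\eta)$, or $a-\eta>1$ and $S_1/S_2\ge1/(a-\eta)$. For $b=a\pm\eta>1$, put

$$r=\frac1b,\qquad t=\frac{(r-a)(1-ar)}{1-r^2},\qquad\tau^2=\frac{\eta^2}{b^2-1},\qquad\nu=a^2+\tau^2.$$

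Each of the two events implies $t(S_1-rS_2)\ge0$ for the corresponding $b$. One checks that $a+t=\nu r$ and $1+a^2+2tr=\nu(1+r^2)$. These identities give

$$\sum_{i=1}^n(U_i-aU_{i-1})^2-2t(S_1-rS_2)=\nu\sum_{i=1}^n(U_{i-1}-rU_i)^2+\tau^2U_n^2.$$

Write $\mathbb Ee^{t(S_1-rS_2)}$ as a Gaussian integral, drop the term $i=1$ on the right, and integrate over $u_1,\dots,u_n$ in that order. The result is $\mathbb Ee^{t(S_1-rS_2)}\le\nu^{-(n-1)/2}\tau^{-1}$, which gives (4). ∎

## Appendix B: The Process Given Its Final State

### A. A Coupling

Choose $\theta<1$ larger than the spectral radius of $B$. Iterating $U_{i-1}=B(U_i-Z_i)$ gives

$$U_i=B^{n-i}U_n+Y_i,\qquad Y_i=-\sum_{j=i+1}^nB^{j-i}Z_j.$$

The vector $W=B^nU_n=\sum_{i\le n}B^iZ_i$ has covariance $\Gamma_n=\sum_{i=1}^nB^iQB'^i$, which increases geometrically fast to $\Gamma$.

Let $Z_i^\circ$ be i.i.d. $\mathcal N(0,Q)$. By Gaussian conditioning, the law of the noise given $U_n=v$ is realized by

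$$Z_i=Z_i^\circ+QB'^i\,\Gamma_n^{-1}\Big(w-\sum_{j=1}^nB^jZ_j^\circ\Big).$$

Define $Y_i^\circ$ from the $Z_j^\circ$ as above, put $U_i^\circ=B^{n-i}v+Y_i^\circ$, and define $M^\circ,K^\circ,S_2^\circ$ accordingly. Uniformly in $i$,

$$Z_i-Z_i^\circ=\mathcal O(\theta^i),\qquad Y_i-Y_i^\circ=\mathcal O(\theta^i),\qquad Z_i,\,Y_i=\mathcal O(1). \tag{12}$$

The entries of $\sum Y_i^\circ Y_i^{\circ\prime}$, $\sum Z_i^\circ Y_i^{\circ\prime}$ and $\sum Z_i^\circ Z_i^{\circ\prime}$ are quadratic forms of bounded operator norm in $kn$ standard normal variables. Their centered $L^q$ norms are therefore $O(\sqrt n)$. Computing the means gives

$$\sum_iY_i^\circ Y_i^{\circ\prime}-n\Gamma=\mathcal O(\sqrt n),\qquad\sum_iZ_i^\circ Y_i^{\circ\prime}=\mathcal O(\sqrt n),\qquad K^\circ=\mathcal O(\sqrt n). \tag{13}$$

### B. Properties of the Sample Moments

**Property B1.** *The vectors $d_j=G^{-1/2}B^jv$ satisfy $|d_j|\le C\theta^j$. For all $y\in\mathbb R^k$,*

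$$y'Gy\le Cn|y|^2+C\sum_{l=0}^{k-1}(y'B^lv)^2.$$

*Proof.* By the Cayley-Hamilton theorem, $B^j=\sum_{l<k}c_{jl}B^l$, where the $c_{jl}$ are entries of the $j$-th power of the companion matrix of $B$. Hence $|c_{jl}|\le C\theta^j$. This gives the second claim. The first follows because $G\succeq B^lvv'B'^l$ implies $|d_l|\le1$. ∎

**Property B2.** *We have*

$$MG^{-1/2}=\mathcal O(1),\qquad(M-M^\circ)G^{-1/2}=\mathcal O(n^{-1/2}),\qquad K-K^\circ=\mathcal O(1),$$

$$G^{-1/2}S_2G^{-1/2}=I+\mathcal O(n^{-1/2}),\qquad G_+^{-1/2}S_+G_+^{-1/2}=I+\mathcal O(n^{-1/2}). \tag{14}$$

*Moreover, $G^{-1/2}(\mathbb ES_2^\circ)G^{-1/2}=I+O(1/n)$ uniformly in $v$.*

*Proof.* By (13) and Property B1,

$$M^\circ G^{-1/2}=\sum_iZ_i^\circ d_{n-i}'+\sum_iZ_i^\circ Y_i^{\circ\prime}G^{-1/2}=\mathcal O(1).$$

By (12), $K-K^\circ=\mathcal O(1)$ and

$$(M-M^\circ)G^{-1/2}=\sum_i(Z_i-Z_i^\circ)(d_{n-i}+G^{-1/2}Y_i)'+\sum_iZ_i^\circ(Y_i-Y_i^\circ)'G^{-1/2}=\mathcal O(n\theta^n+g).$$

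Next, $G^{-1/2}S_2G^{-1/2}-I$ equals

$$-\sum_{j\ge n}d_jd_j'+\sum_i\big(d_{n-i}Y_i'G^{-1/2}+G^{-1/2}Y_id_{n-i}'\big)+G^{-1/2}\Big(\sum_iY_iY_i'-n\Gamma\Big)G^{-1/2}.$$

The three terms are $O(\theta^{2n})$, $\mathcal O(g)$ and $\mathcal O(g^2\sqrt n)$. This proves the first part of (14). In the same identity for $S_2^\circ$, the middle term has mean zero and the last has mean $O(g^2)$, which proves the final claim.

Since $AU_{i-1}=U_i-Z_i$, we have

$$S_+-G_+=(S_2-G)-M-M'+K.$$

The preceding bounds and $G\preceq G_+$ give the second part of (14). ∎

**Property B3.** *The inverses of the two matrices in (14) are also $I+\mathcal O(n^{-1/2})$.*

*Proof.* We first show that $S_0^{-1}=\mathcal O(1)$. Given $q$, fix an integer $h>2q+k$ and let $n>h$. By the Markov property, the covariance of $(U_1,\dots,U_h)$ given $U_n$ dominates its covariance given $U_{h+1}$. The latter is positive definite and does not depend on $n$. So, given $U_n=v$, the $k\times h$ matrix $X=[U_1\cdots U_h]$ is distributed as the sum of a matrix with i.i.d. $\mathcal N(0,c)$ entries and an independent matrix.

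Now $\|S_0^{-1}\|\le\operatorname{tr}(XX')^{-1}=\sum_j\delta_j^{-2}$, where $\delta_j$ is the distance of row $j$ from the span of the other rows. Each $\delta_j^2/c$ stochastically dominates a $\chi^2$ variable with $h-k+1>2q$ degrees of freedom. That variable has a finite moment of order $-q$, so $S_0^{-1}=\mathcal O(1)$.

For $l<k$,

$$B^lv=U_{n-l}-Y_{n-l}=AU_{n-l-1}+Z_{n-l}-Y_{n-l}.$$

By Property B1, $G\preceq G_+\preceq CS+\mathcal O(n)I$ for both $S=S_2$ and $S=S_+$. In both cases $\|S^{-1}\|\le C\|S_0^{-1}\|$. So the inverses in question are $\mathcal O(n)$.

Let $I+\Delta$ be either matrix in (14). If $\|\Delta\|\le1/2$, then $\|(I+\Delta)^{-1}-I\|\le2\|\Delta\|$. The complementary event has indicator at most $(2\|\Delta\|)^3=\mathcal O(n^{-3/2})$, and there we use the bound $\mathcal O(n)$. ∎

### C. Proof of Lemma 1

Since $\sum_iZ_iU_{i-1}'=(M-K-nQ)B'$,

$$\hat A_{\rm ML}-A=(M-K-nQ)S_+^{-1}A.$$

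By Properties B2 and B3, $MS_+^{-1}=\mathcal O(g)$. Both $KS_+^{-1}$ and $n(S_+^{-1}-G_+^{-1})$ are $\mathcal O(\sqrt n\,g^2)=\mathcal O(g)$. This proves (9).

Next, $S_1'S_2^{-1}=B(I-\Delta)$, where

$$\Delta=MS_2^{-1}=MG^{-1}+\mathcal O(gn^{-1/2})=\mathcal O(g).$$

Let $n\ge2\|A\|$. If $\|\Delta\|\le1/2$, then $\hat A_{\rm R}=(I-\Delta)^{-1}A$. In all cases $\|\hat A_{\rm R}\|\le n$. Hence

$$\|\hat A_{\rm R}-A-\Delta A\|\le C\|\Delta\|^2+Cn\|\Delta\|^4=\mathcal O(g^2),$$

which proves (10).

In the scalar case, $n/a+S_1-aS_0=(M-K)/a$. Subtracting $n/\hat a_{\rm P}+S_1-\hat a_{\rm P}S_0=0$ gives the identity in (11). Since $\hat a_{\rm P}>0$, the error is at most $a|M-K|/S_+=\mathcal O(g)$ in absolute value. ∎

## Appendix C: Proofs of Theorems 2 and 3

Take $\sigma=1$, and put $\gamma=1/(a^2-1)$ and $v=\sqrt n\,x$. Then

$$G=n\gamma(1+a^2x^2),\qquad G_+=na^2\gamma(1+x^2).$$

Let $f_n$ be the density of $W\sim\mathcal N(0,\Gamma_n)$. For every nonnegative statistic $F$,

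$$\frac{a^n}{\sqrt n}\,\mathbb EF=\int_{\mathbb R}f_n(a^{-n}\sqrt n\,x)\;\mathbb E_{\sqrt nx}F\;dx. \tag{15}$$

For each $x$, the factor $f_n(a^{-n}\sqrt n\,x)$ tends to $(2\pi\gamma)^{-1/2}=c_a$.

*Conditional limits.* Fix $x$. We claim that, given $U_n=\sqrt n\,x$,

$$n^{-1/2}(M,K)\Rightarrow\mathcal N\big(0,\operatorname{diag}(\gamma(1+a^2x^2),\,2)\big). \tag{16}$$

By Property B2 it suffices to consider

$$\frac{M^\circ}{\sqrt n}=x\sum_ia^{i-n}Z_i^\circ+\frac1{\sqrt n}\sum_iZ_i^\circ Y_i^\circ,\qquad\frac{K^\circ}{\sqrt n}=\frac1{\sqrt n}\sum_i\big((Z_i^\circ)^2-1\big).$$

Truncate the first sum, and each $Y_i^\circ$, to its $h$ terms with the largest coefficients. The $L^2$ error is $O(a^{-h})$, uniformly in $n$. Delete the last $2h$ summands of the two normalized sums, at a cost of $o(1)$. These sums are now independent of the first one, which is Gaussian, and they obey the central limit theorem for stationary $h$-dependent sequences. They are uncorrelated with each other. As $h\to\infty$, the three limiting variances tend to $a^2\gamma x^2$, $\gamma$ and $2$. This proves (16).

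Combine (16) with Lemma 1, (14) and the identity $a^2\gamma+1=\gamma+2$. Conditionally on $U_n=\sqrt n\,x$, we obtain

$$\hat a_{\rm ML}-a\to-\frac{\eta_1}{1+x^2}\quad\text{in probability},$$

$$\sqrt n(\hat a_{\rm R}-a)\Rightarrow\mathcal N\Big(0,\frac{a^2}{\gamma(1+a^2x^2)}\Big),\qquad\sqrt n(\hat a_{\rm P}-a)\Rightarrow\mathcal N\Big(0,\frac{a^2}{\gamma(1+a^2x^2)+2}\Big).$$

The two variances equal $(a^2-1)/(\kappa^2+x^2)$ with $\kappa=\kappa_{\rm R}$ and $\kappa=\kappa_{\rm P}$, respectively.

*Integration.* By Lemma 1, each of these three errors, normalized as displayed, is $\mathcal O((1+x^2)^{-1/2})$. For fixed $x$ this gives uniform integrability of the loss. Since $L$ has at most countably many discontinuities, the conditional expected losses converge for almost every $x$.

Finally, $f_n(w)(1+|w|)^m$ is bounded uniformly in $n$ and $w$ for each $m$. So the integrand in (15) is at most $C(1+x^2)^{-p/2}$, which is integrable because $p>1$. Dominated convergence proves both theorems. ∎

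## Appendix D: Converse Proof

*Proof of Theorem 4.* By approximation from below and monotone convergence, we may assume that $L$ is bounded and continuous. Let $p_b$ be the density of the sample with parameters $(b,\sigma)$ in case (5), and $(b,\omega b)$ in case (6). Let $\pi_u$ be the probability measure on $\mathcal E$ with density proportional to $b^np_b(u)$, and put

$$\psi_n(u)=\inf_t\int L\big(\sqrt n(t-b)\big)\,\pi_u(db).$$

By Fubini's theorem, the integral on the left of (5) or (6) is at least $\int_{\mathcal E}a^nn^{-1/2}\,\mathbb E\psi_n\,da$, where the expectation is under $p_a$. By (15) and Fatou's lemma, it suffices to prove the following for every Lebesgue density point $a$ of $\mathcal E$ and every $x$, after rescaling so that the true noise variance is 1:

$$\mathbb E_{\sqrt nx}\psi_n\to\mathbb E\,L(\xi/\sqrt J),\qquad J=\gamma(\kappa^2+x^2). \tag{17}$$

Put $b=a+h/\sqrt n$ and $\Lambda_n(h)=\log\big(b^np_b/(a^np_a)\big)$. In case (5), with $y=h/(a\sqrt n)$,

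$$\Lambda_n(h)=\frac{h(M-K)}{a\sqrt n}-\frac{h^2S_0}{2n}+n\big(\log(1+y)-y\big).$$

In case (6), the rescaling makes $\omega=1/a$. Then $b^np_b$ is proportional to $\exp\big(-\frac{a^2}2\sum_i(U_i/b-U_{i-1})^2\big)$, with a factor that does not depend on $b$. Hence

$$\Lambda_n(h)=\frac{hM}{b\sqrt n}-\frac{h^2S_2}{2nb^2}.$$

By (14), $S_0/n\to\gamma(1+x^2)$ and $S_2/n\to\gamma(1+a^2x^2)$ in conditional probability. By (16) and Skorokhod's representation theorem, we may assume that these two statistics and $n^{-1/2}(M,K)$ converge almost surely. Then $\Lambda_n(h)\to\zeta h-Jh^2/2$ for some random $\zeta$, where

$$J=\gamma(1+x^2)+a^{-2}=\gamma(\kappa_{\rm P}^2+x^2)\ \text{ in case (5)},\qquad J=\gamma(\kappa_{\rm R}^2+x^2)\ \text{ in case (6)}.$$

For large $n$ and all $b\in\mathcal E$ we have $\Lambda_n(h)\le C|h|-ch^2$, with random $C$ and $c>0$. Since $a$ is a density point, $\mathbb 1\{a+h/\sqrt n\in\mathcal E\}\to1$ in measure on bounded intervals. So the law of $h$ under $\pi_u$ converges in total variation to $\mathcal N(\zeta/J,1/J)$.

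Since $L$ is bounded, $\psi_n\to\inf_t\mathbb E\,L(t-\xi/\sqrt J)$. The infimum is attained at $t=0$, because a centered interval has the largest Gaussian measure among its translates. Bounded convergence gives (17), and hence (5) and (6).

If the first consequence failed, there would be $\delta>0$, $n_0$ and a set $\mathcal E$ of positive measure on which $\mathsf r_n\le\mathcal R_L-\delta$ for all $n\ge n_0$. This contradicts (5). The same argument applies to (6) for each $\omega$, and Fubini's theorem gives the second consequence. ∎

## Appendix E: Proofs for Vector Systems

Put $\rho^2=\operatorname{tr}(A'G^{-1}A)\asymp g^2$. In unconditional expectations, $G$, $g$ and $\rho$ are evaluated at $v=U_n$. Thus $R_n=\operatorname{tr}Q\cdot\mathbb E\rho^2$.

### A. Proof of (7)

The vector $Z_i^\circ$ is independent of $\{U_j^\circ:j\ge i\}$ and $\{Z_j^\circ:j>i\}$ jointly. So the summands of $M^\circ$ are orthogonal, and Property B2 gives

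$$\mathbb E_v\|M^\circ G^{-1}A\|_F^2=\operatorname{tr}Q\cdot\operatorname{tr}\big(A'G^{-1}(\mathbb ES_2^\circ)G^{-1}A\big)=\big(1+O(1/n)\big)\rho^2\operatorname{tr}Q.$$

By (10) and Property B2,

$$\big|\,\mathbb E_v\|\hat A_{\rm R}-A\|_F^2-\rho^2\operatorname{tr}Q\,\big|\le Cn^{-1/2}(1+|w|)^m\rho^2.$$

Write $W=\chi\,\Gamma_n^{1/2}e$, where $e$ is uniform on the unit sphere and $\chi^2$ is an independent chi-square variable with $k$ degrees of freedom. For fixed $e$, $\rho^2$ is nonincreasing in $\chi$. Chebyshev's association inequality gives

$$\mathbb E[f(\chi)\rho^2]\le\mathbb Ef(\chi)\;\mathbb E\rho^2\qquad\text{for nondecreasing }f\ge0. \tag{18}$$

Since $|W|\le C\chi$, integrating the conditional estimate proves (7). ∎

### B. Proof of Theorem 6

Let $r_j$ and $\ell_j$ be right and left eigenvectors of $A$ with $\ell_j'r_l=\delta_{jl}$, and put $V_j=\ell_j'v$. Then

$$|G^{-1/2}r_j|^2\asymp\frac1{n+|V_j|^2},\qquad\text{and hence}\qquad g^2\asymp\sum_j\frac1{n+|V_j|^2}. \tag{19}$$

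For the upper bound, note that $V_jr_j$ is a fixed linear combination of $v,Bv,\dots,B^{k-1}v$, and use Property B1 and $g\le Cn^{-1/2}$. For the lower bound, use $1\le|G^{1/2}\ell_j|\,|G^{-1/2}r_j|$ and $|G^{1/2}\ell_j|^2\le C(n+|V_j|^2)$.

At $v=U_n$ we have $V_j=\lambda_j^n\ell_j'W$. The variable $\ell_j'W$ is a nondegenerate centered Gaussian on $\mathbb R$ if $\lambda_j$ is real, and on $\mathbb C$ otherwise. Direct integration gives $\mathbb P[|V_j|<n^2]\le Cn^4\mu_j^{-n}$ and

$$\Big(\mathbb E\frac1{n+|V_j|^2},\ \ \mathbb E\frac{n^2}{(n+|V_j|^2)^2}\Big)\asymp\begin{cases}(n^{-1/2},\,n^{1/2})\,\mu_j^{-n},&\lambda_j\text{ real},\\(n,\,n)\,\mu_j^{-n},&\text{otherwise.}\end{cases} \tag{20}$$

These estimates are locally uniform around a generic $A$. By (9) and (18),

$$\big(\mathbb E\|\hat A_{\rm ML}-A\|_F^2\big)^{1/2}=\big(\mathbb E\|nQG_+^{-1}A\|_F^2\big)^{1/2}+O(R_n^{1/2}). \tag{21}$$

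Since $\|nQG_+^{-1}A\|_F\le Cng^2$, part 2 follows from (19)–(21).

For part 1, take $\ell_1=\ell$ and put $\gamma=\ell'\Gamma\ell=1/(\lambda^2-1)$. Write $W=\lambda^{-n}\sqrt n\,x\,r_1+z$ with $\ell'z=0$, so that $V_1=\sqrt n\,x$. Fix $x$ and $z$. For almost every $z$, we have $|V_j|/\sqrt n\to\infty$ for all $j\ge2$.

Let $H$ be the matrix with rows $\ell_j'$, and put

$$D=\operatorname{diag}(\sqrt n,V_2,\dots,V_k),\qquad D_x=\operatorname{diag}(x,1,\dots,1),\qquad\Phi_{jl}=\frac1{1-\lambda_j^{-1}\bar\lambda_l^{-1}}.$$

With $e_1$ the first coordinate vector,

$$D^{-1}HGH^*(D^{-1})^*\to\gamma\,e_1e_1'+D_x\Phi D_x.$$

By Cauchy's determinant formula, the Schur complement of the lower right block of $\Phi$ is $\lambda^2\gamma\Pi^2$. The corresponding Schur complement of the limit is therefore $\gamma(1+\lambda^2\Pi^2x^2)$. For $G_+$, the term $\gamma e_1e_1'$ is replaced by $(\gamma+1)e_1e_1'=\lambda^2\gamma\,e_1e_1'$. Since $\sqrt nD^{-1}\to e_1e_1'$,

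$$nG^{-1}\to\frac{\ell\ell'}{\gamma(1+\lambda^2\Pi^2x^2)},\qquad nG_+^{-1}\to\frac{\ell\ell'}{\lambda^2\gamma(1+\Pi^2x^2)}.$$

By (19) and (20), the event $|V_1|>\min_{j\ge2}|V_j|$ contributes $O(n\sum_{j\ge2}\mu_j^{-n})$ to both $\mathbb E\rho^2$ and $\mathbb E\|nQG_+^{-1}A\|_F^2$. This is negligible. On the complementary event, $ng^2\le C/(1+x^2)$.

The joint density of $(\ell'W,z)$ is at most $Ce^{-c|z|^2}$ and converges locally uniformly. The integral of its limit over $z$, at $\ell'W=0$, is $(2\pi\gamma)^{-1/2}$. Dominated convergence now gives

$$|\lambda|^n\sqrt n\;\mathbb E\rho^2\to\frac1{\sqrt{2\pi\gamma}}\int\frac{\lambda^2|\ell|^2\,dx}{\gamma(1+\lambda^2\Pi^2x^2)}=\frac{|\ell|^2}\Pi\,C_{\rm R}(|\lambda|),$$

$$\frac{|\lambda|^n}{\sqrt n}\,\mathbb E\|nQG_+^{-1}A\|_F^2\to\frac1{\sqrt{2\pi\gamma}}\int\frac{|\ell|^2|Q\ell|^2\,dx}{\lambda^2\gamma^2(1+\Pi^2x^2)^2}=\frac{|\ell|^2|Q\ell|^2}\Pi\,C_{\rm ML}(|\lambda|).$$

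Together with (21), this proves part 1. ∎

### C. Proof of (8)

The upper bound follows from (7). We prove the lower bound in four steps.

*Step 1: a submodel.* Choose $(A_\star,Q_\star)$ in the interior of $\mathcal U$ with $A_\star$ generic. Put $B_\star=A_\star^{-1}$ and $\Omega=B_\star Q_\star B_\star'$. Consider the systems

$$A=B^{-1},\qquad Q=A\Omega A',\qquad B\in\mathcal B,$$

where $\mathcal B$ is a closed operator-norm ball around $B_\star$. Take $\mathcal B$ so small that, on the concentric ball of three times the radius, these systems lie in $\mathcal U$, the eigenvalues stay in $k$ disjoint discs, and $A$ is generic with a fixed index set $\mathcal D$ for the slowest mode.

Put $\mu(B)=\prod_{j\in\mathcal D}|\lambda_j|$ and $\varphi(B)=-\sum_{j\notin\mathcal D}\log|\lambda_j|$. The function $\varphi$ is Lipschitz on the larger ball. Up to a factor that does not depend on $B$,

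$$\mu(B)^np_B(u)\propto\exp\Big(n\varphi(B)-\frac12\sum_i\big|\Omega^{-1/2}(Bu_i-u_{i-1})\big|^2\Big).$$

Normalize this to a posterior density on $\mathcal B$. Let $\psi_n(u)$ be the sum of the posterior variances of the entries of $B^{-1}$. By Fubini's theorem,

$$\int_{\mathcal B}\mu^n\,\mathbb E\|T_n-A\|_F^2\,dB\ge\int_{\mathcal B}\mu^n\,\mathbb E\psi_n\,dB.$$

By (19) and (20), the values of $\mu^nR_n$ at any two points of $\mathcal B$ are within a constant factor of each other. By bounded convergence, it therefore suffices to show that

$$\liminf_{n\to\infty}\mathbb E\psi_n/R_n\ge1 \tag{22}$$

when the true parameter is any interior point $B_0$ of $\mathcal B$. From now on, $A_0=B_0^{-1}$, and $Q,G,M,V_j,\rho$ refer to $B_0$.

*Step 2: the relevant final states.* For $t>0$, let

$$\mathcal G_n=\{v:\ |B_0^nv|\le t,\ \ |V_j|\ge n^2\text{ for all }j\notin\mathcal D\}.$$

By (18), (20) and the bound $\mathbb P[|V_j|<n^2]\le Cn^4\mu_j^{-n}$,

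$$\mathbb E\big[\rho^2\,\mathbb 1\{U_n\notin\mathcal G_n\}\big]\le\big(\mathbb P[C\chi>t]+o(1)\big)\,\mathbb E\rho^2.$$

Since $t$ is arbitrary, (22) follows if every sequence $v_n\in\mathcal G_n$ satisfies

$$\liminf_{n\to\infty}\mathbb E_{v_n}\psi_n/\rho^2\ge\operatorname{tr}Q. \tag{23}$$

*Step 3: the posterior is asymptotically Gaussian.* Put $X=\Omega^{-1/2}(B-B_0)G^{1/2}$. Its range contains a ball of radius $c\sqrt n$ around 0. Up to an additive constant, its posterior log-density is

$$-\operatorname{tr}\big(X'\Omega^{-1/2}B_0MG^{-1/2}\big)-\frac12\operatorname{tr}\big(XG^{-1/2}S_2G^{-1/2}X'\big)+n\big(\varphi(B)-\varphi(B_0)\big).$$

We show that the last term is negligible. Let $P$ be the orthogonal projection onto the real invariant subspace of $B_0$ belonging to the indices $j\notin\mathcal D$. By (19), $\|G^{-1/2}P\|\le Cn^{-2}$ on $\mathcal G_n$. The matrix $\tilde B=B-(B-B_0)P$ lies in the larger ball and agrees with $B_0$ on that subspace. Hence $\varphi(\tilde B)=\varphi(B_0)$, and

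$$n|\varphi(B)-\varphi(B_0)|\le Cn\|(B-B_0)P\|\le C\|X\|/n.$$

By Property B2, $MG^{-1/2}$ is tight and $G^{-1/2}S_2G^{-1/2}\to I$ in probability. From any subsequence, pass to a further one along which, in a Skorokhod representation, both converge almost surely. Dominated convergence shows that the posterior law of $X$ tends to a translate of the law of a matrix with i.i.d. standard normal entries.

*Step 4: the posterior variance.* The matrix $\Xi=G^{-1/2}A_0/\rho$ has unit Frobenius norm, so we may also assume that it converges. We have

$$(B^{-1}-A_0)/\rho=-B^{-1}\Omega^{1/2}X\,\Xi,$$

and $B^{-1}\to A_0$ uniformly for bounded $X$. The posterior law of the left side therefore converges weakly to a Gaussian law with total variance $\operatorname{tr}(A_0\Omega A_0')=\operatorname{tr}Q$. Variance is lower semicontinuous under weak convergence, so $\liminf\psi_n/\rho^2\ge\operatorname{tr}Q$ almost surely along the subsequence. Fatou's lemma gives (23). ∎
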